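# Sharp condition number bounds for ℓ₁ recovery of random sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear map with condition number $\kappa$ can change the statistical dimension of a convex cone by a factor of at most $\kappa^2$. We determine the true dependence on $\kappa$ for the descent cones of the $\ell_1$-norm, averaged over the supports and signs of $s$-sparse vectors in $\mathbb R^n$, when the matrix has columns of equal length. For $s\ge2$, the largest possible value has order $\min\{n,\,s\kappa^{2/3}+s_\kappa\log(en/s_\kappa)\}$, where $s_\kappa=\min\{n,\,s+s\kappa^2\sqrt{s/n}\}$. The smallest is $2s\log_+(n/(s\kappa^2))+O(s\sqrt{\log(en/s)})$. No incoherence is assumed. We also show that at every undersampling ratio up to $0.13$, Gaussian measurements with condition number arbitrarily close to $1$ strictly improve on the Donoho–Tanner phase transition. The proofs combine truncated dual certificates with the inequalities of Šidák and Talagrand.

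## I. Introduction

Basis pursuit attempts to recover a sparse vector $x_0\in\mathbb R^n$ from $m$ measurements by solving

$$\text{minimize } \|x\|_1\quad\text{subject to}\quad \Omega x=\Omega x_0. \tag{I.1}$$

If $\Omega$ has independent standard Gaussian entries, the number of measurements required is known precisely [2], [5], [7], [16]. For $s$-sparse vectors with $s\ll n$ it is about $2s\log(n/s)$.

We consider correlated measurements $\Omega=GA$, where $G$ is standard Gaussian and $A$ is a fixed injective matrix. For square $A$, this is equivalent to minimizing the analysis regularizer $\|Dx\|_1$, with $D=A^{-1}$, under standard Gaussian measurements. We ask how far $A$ can move the phase transition, in either direction, given its condition number.

### A. Conditioning and the statistical dimension

The statistical dimension of a closed convex cone $C$ is $\delta(C)=\mathbb E\|\Pi_C(g)\|^2$, where $g$ is standard Gaussian and $\Pi_C$ is the metric projection. The descent cone $C_\sigma$ of the $\ell_1$-norm at $x_0$ depends only on $\sigma=\operatorname{sign}(x_0)$. Put

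$$\delta(A,\sigma)=\delta(AC_\sigma).$$

Problem (I.1) passes from failure to success at $m=\delta(A,\sigma)$, within a window of order $1+\sqrt{\delta(A,\sigma)}$ [2], [11].

Let $\kappa(A)$ be the ratio of the extreme singular values of $A$. Amelunxen, Lotz and Walvin [1, Theorem A] showed that

$$\kappa(A)^{-2}\,\delta(C)\le\delta(AC)\le\kappa(A)^2\,\delta(C), \tag{I.2}$$

and refined the upper bound using Renegar's condition number. Related multiplicative bounds appear in [9], [10], [14]. They also found that such bounds are often too pessimistic to be useful. Their TQC Lemma, which they credit to McCoy and Tropp, suggests a reason: for a uniformly random orthogonal $Q$, it gives $\mathbb E\,\delta(AQC)=\delta(C)$ for every invertible $A$.

A descent cone cannot be rotated freely, but drawing the signal at random moves it by a random signed permutation. We therefore study

$$\bar\delta(A)=\mathbb E_\sigma\,\delta(A,\sigma),$$

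where $\sigma$ is uniform among the vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries.

Let $\mathcal A(n,\kappa)$ be the set of injective matrices with $n$ columns of equal length and $\kappa(A)\le\kappa$. Since $\delta(A,\sigma)$ depends only on $A^TA$, restricting to square matrices would change nothing. Equal length corresponds to the usual standardization of a design, and $\kappa(A)^2$ is then the condition number of its correlation matrix.

Throughout, $L=\log(en/s)$ and $\log_+=\max\{\log,0\}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

### B. Main results – how far the transition can rise

**Theorem A.** *Let $2\le s\le n$ and $\kappa\ge1$, and put $s_\kappa=\min\{n,\ s(1+\kappa^2\sqrt{s/n})\}$. Then*

$$\sup_{A\in\mathcal A(n,\kappa)}\bar\delta(A)\ \asymp\ \min\Big\{n,\ \ s\kappa^{2/3}+s_\kappa\log\frac{en}{s_\kappa}\Big\}.$$

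For $\kappa\le(n/s)^{1/4}$ the worst case is thus of order $s(L+\kappa^{2/3})$, whereas (I.2) gives $sL\kappa^2$. The exponent drops from $2$ to $2/3$, and the loss is additive. When the additive term is of lower order, even the leading constant survives.

**Corollary I.1.** *Suppose that $n/s\to\infty$ and $\kappa=o(L^{3/2})$. Then, uniformly over $A\in\mathcal A(n,\kappa)$,*

$$\mathbb E_\sigma\left|\frac{\delta(A,\sigma)}{2s\log(n/s)}-1\right|\to0 .$$

In this range, all but a vanishing fraction of signals have the isotropic phase transition to leading order. By Theorem A, the exponent $3/2$ cannot be increased.

**Remark I.2.** Random supports and signs have long been used to weaken assumptions on a design. For example, Candès and Plan [4] require column correlations of order at most $1/\log n$. Theorem A allows correlations close to $1$. Both the averaging and the equal column lengths are needed: without either one, the factor $\kappa^2$ returns (Remark IV.3).

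### C. Main results – how far the transition can fall

**Theorem B.** *Let $1\le s\le n$ and $\kappa\ge1$. Then*

$$\inf_{A\in\mathcal A(n,\kappa)}\bar\delta(A)=2s\log_+\frac{n}{s\kappa^2}+O(s\sqrt L).$$

*The same holds if columns of unequal length are allowed.*

**Example I.3.** Let $s\ge2$, $n/s\to\infty$ and $\kappa=(n/s)^\theta$. The best matrices reduce $\bar\delta$ to the fraction $(1-2\theta)_++o(1)$ of its isotropic value. The worst raise it to $s(n/s)^{w+o(1)}$, where

$$w=\min\{1,\ \max\{2\theta/3,\ 2\theta-1/2\}\}.$$

In particular, $\bar\delta(A)=o(n)$ on all of $\mathcal A(n,\kappa)$ when $\theta<3/4$. The upper bound in (I.2) is already trivial at $\theta=1/2$.

For bounded $\kappa$, any saving is hidden in the error term of Theorem B. To resolve it, fix $\rho\in(0,1)$ and take $s=\lfloor\rho n\rfloor$. By [2, Proposition 4.5], $\bar\delta(I)/n$ tends to the Donoho–Tanner curve

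$$\psi(\rho)=\min_{\tau\ge0}\Big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|N|-\tau)_+^2\Big\}, \tag{I.3}$$

where $N$ is standard normal. Let $\tau_\rho$ be the minimizer, and define

$$\psi_\kappa(\rho)=\limsup_{n\to\infty}\ \frac1n\inf_{A\in\mathcal A(n,\kappa)}\bar\delta(A).$$

Define $x_*>0$ and $\psi_*$, with the convention $(-1)!!=1$, by

$$\sum_{j\ge2}\frac{(j-1)x_*^j}{(2j+1)!!}=1,\qquad \frac1{\psi_*}=\sum_{j\ge0}\frac{x_*^j}{(2j-1)!!}.$$

Numerically, $x_*\approx2.609$ and $\psi_*\approx0.1304$.

**Theorem C.** *Fix $\kappa>1$.*

1. *If $\psi(\rho)<\psi_*$, then $\psi_\kappa(\rho)<\psi(\rho)$.*
2. *As $\rho\to0$, with constants depending on $\kappa$,*
$$1-\frac{\psi_\kappa(\rho)}{\psi(\rho)}\ \asymp\ \tau_\rho^{-3}e^{-\tau_\rho^2/(2\kappa^2)}=\rho^{\,\kappa^{-2}+o(1)}.$$

*In both parts, the improvement is achieved by correlating the columns in pairs.*

Independent Gaussian entries are therefore not even locally optimal at undersampling ratios below $\psi_*$.

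**Remark I.4.** The curve $\psi$ is shared by many ensembles [13], and by deterministic matrices whose centered row-space projection satisfies an $\ell_4$ bound [20]. Correlated Gaussian designs have been studied by the replica method [17] and through asymptotic risk formulas [8]. Those works analyze a given covariance, while we optimize over covariances. Xu and Cho [19] improve the transition using non-isometric matrices together with a reweighted decoder.

The closest precedent for Theorem B is due to Barvinok, Lee and Novik [3]. They construct centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $s$ vertices span a face. They do not consider conditioning.

### D. Scope and limits

The results concern noiseless recovery from Gaussian measurements and, in the analysis formulation, invertible operators. They bound an average over signals. By Markov's inequality, the upper bounds hold for all but a fraction $\eta$ of signals at the cost of a factor $1/\eta$.

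The saving in Theorem C is proportional to $n$, but the proportion is small. We do not determine whether $\psi$ can be improved when $\psi(\rho)\ge\psi_*$.

We do not use the randomized bound [1, Theorem B]. Its proof projects the cone $AC$, so its target dimension must exceed $\delta(AC)$, and not only $\delta(C)$ as printed. Read in this way, it is consistent with Theorem A.

### E. Organisation of the paper

Section II gives primal and dual estimates for $\delta(A,\sigma)$. Section III proves the upper bound in Theorem A and Corollary I.1, and Section IV constructs matching examples. Theorems B and C are proved in Sections V and VI. A planar Gaussian integral is evaluated in the Appendix.

## II. Linear images of the descent cone

Write $a_j$ for the columns of $A$, $\Sigma=A^TA$, and $S$ for the support of $\sigma$. The subdifferential of the $\ell_1$-norm and its support function are

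$$K_\sigma=\{z: z_S=\sigma_S,\ \|z\|_\infty\le1\},\qquad h_\sigma(u)=\sum_{i\in S}\sigma_iu_i+\sum_{j\notin S}|u_j|.$$

We have $C_\sigma=\{u:h_\sigma(u)\le0\}$.

A vector $y$ with $A^Ty\in\tau K_\sigma$, $\tau\ge0$, lies in the polar of $AC_\sigma$. Since $\|\Pi_C(g)\|=\operatorname{dist}(g,C^\circ)$, every choice $y=y(g)$ of such a vector gives

$$\delta(A,\sigma)\le\mathbb E\|g-y\|^2. \tag{II.1}$$

Also, $\|\Pi_C(g)\|^2=\max_{v\in C}(2\langle g,v\rangle-\|v\|^2)$. Hence every choice $v=v(g)\in AC_\sigma$ gives

$$\delta(A,\sigma)\ge\mathbb E\big[2\langle g,v\rangle-\|v\|^2\big],\qquad \delta(A,\sigma)\ge\frac{(\mathbb E\langle g,v\rangle)_+^2}{\mathbb E\|v\|^2}, \tag{II.2}$$

the second inequality by rescaling $v$. Recall also that $\delta$ is monotone under inclusion and additive over orthogonal sums.

### A. An upper bound from a certificate

We use two classical inequalities.

- **Šidák [15].** Centered jointly Gaussian variables satisfy $\mathbb P\{|X_j|\le t_j\text{ for all }j\}\ge\prod_j\mathbb P\{|X_j|\le t_j\}$.
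- **Talagrand [18].** The standard Gaussian measure $\gamma$ satisfies $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. Taking $\mu=\gamma(\cdot\mid P)$ yields $\mathbb E\operatorname{dist}^2(g,P)\le2\log(1/\gamma(P))$.

The next lemma compares the slack of a certificate with the distance of each column from a subspace. This idea comes from the Lasso prediction bounds of [6], [12].

**Lemma II.1.** *Let $S\subseteq T\subseteq[n]$, $z\in K_\sigma$ and $\tau>0$. For $j\notin T$, let $\nu_j$ be the distance from $a_j$ to $\operatorname{span}\{a_i:i\in T\}$, and suppose that $t_j:=\tau(1-|z_j|)/\nu_j\ge1$. Then*

$$\delta(A,\sigma)\le|T|+\tau^2z^T\Sigma^{-1}z+4\sum_{j\notin T}e^{-t_j^2/2}.$$

*Proof.* Let $E$ be the orthogonal complement of $\{a_i:i\in T\}$, and set

$$P=\{y\in E:|\langle y,a_j\rangle|\le\tau(1-|z_j|)\text{ for all }j\notin T\},\qquad y_0=\tau A\Sigma^{-1}z.$$

Then $A^T(y_0+P)\subseteq\tau K_\sigma$. Since $P$ is symmetric, $g-\Pi_P(g)$ has mean zero. Applying (II.1) with $y=y_0+\Pi_P(g)$ gives

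$$\delta(A,\sigma)\le\|y_0\|^2+|T|+\mathbb E\operatorname{dist}^2(\Pi_E(g),P).$$

By the two inequalities above, applied in $E$, the last term is at most $-2\sum_j\log(1-p_j)$, where $p_j=\mathbb P\{|N|>t_j\}$. Finally, $p_j\le\min\{1/2,e^{-t_j^2/2}\}$, and $-\log(1-p)\le2p$ on $[0,1/2]$. ∎

### B. A lower bound from a descent direction

**Lemma II.2.** *Suppose that a set $F$ of at least $n/2$ columns have a common length $\nu\ge1$, and that each is orthogonal to every other column of $A$. Suppose that $u$ vanishes on $F$ and $h_\sigma(u)\le-1$. Then, for every integer $1\le k\le n/2$,*

$$\delta(A,\sigma)\gtrsim\frac{\log(en/k)}{\|Au\|^2+1/k}.$$

*Proof.* Choose $k$ disjoint groups of size $\lfloor|F|/k\rfloor$ in $F$. In each group, select the index $j$ maximizing $|\langle g,a_j\rangle|$ and put $u'_j=\operatorname{sign}\langle g,a_j\rangle/k$. Set all other entries of $u'$ to zero.

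Then $\|u'\|_1=1$, so $v=A(u+u')\in AC_\sigma$, and $\|v\|^2=\|Au\|^2+\nu^2/k$. The expected maximum of independent Gaussians gives $\mathbb E\langle g,v\rangle\gtrsim\nu\sqrt{\log(en/k)}$. Apply (II.2). ∎

These lemmas contain the familiar estimates

$$sL\lesssim\bar\delta(I)\le2sL+O(s). \tag{II.3}$$

For the upper bound, take $T=S$, $z=\sigma$ and $\tau^2=2L$. For the lower bound, take $F=S^c$, $u=-\sigma/s$ and $k=s$ if $s\le n/2$. If $s>n/2$, use that $C_\sigma$ contains a half-space of $\mathbb R^S$.

## III. The effective condition number

In this section the columns have unit length and $\rho=s/n$. Let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of $\Sigma$, so that $\Lambda/\lambda\le\kappa^2$. We repeatedly use

$$\sum_i\Sigma_{ij}^2=(\Sigma^2)_{jj}\le\Lambda,\qquad \mathbb P\{i,j\in S\}\le\rho^2\quad(i\ne j). \tag{III.1}$$

### A. A truncated certificate

Fix $\beta\in(0,1/2]$, and put $r_j=\max_{i\in S}|\Sigma_{ij}|$. Define $z^0\in K_\sigma$ as follows. On $S$ it equals $\sigma$. For $j\notin S$, the entry $z^0_j$ is $(\Sigma\sigma)_j$ truncated to absolute value at most $\max\{r_j,\beta\}$.

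A single element of $S$ never triggers the truncation. This makes the error quadratic in $\rho$.

**Lemma III.1.** $\ \mathbb E\|z^0-\Sigma\sigma\|^2\le5\beta^{-2}s\rho\Lambda^2$.

*Proof.* By (III.1), the coordinates in $S$ contribute at most $\rho^2\sum_{i\ne j}\Sigma_{ij}^2\le s\rho\Lambda$.

Now condition on $S$ and fix $j\notin S$. Let $i_*$ attain $r_j$, and put

$$Y=\sum_{i\in S\setminus\{i_*\}}\Sigma_{ij}\sigma_i,\qquad V=\mathbb E[Y^2\mid S],\qquad W=\sum_{i,l\in S,\ i\ne l}\Sigma_{ij}^2\Sigma_{lj}^2.$$

For each $i\in S$ we have $\sum_{l\in S\setminus\{i\}}\Sigma_{lj}^2\ge V$. Thus $W\ge(r_j^2+V)V$.

If $r_j\ge\beta/2$, the truncation error is at most $|Y|$. Its second moment is at most $V\le4W/\beta^2$.

If $r_j<\beta/2$, the error is at most $(|Y|-\beta/2)_+\le Y^2/(2\beta)$. Since $\mathbb E[Y^4\mid S]\le3V^2$, its second moment is at most $W/\beta^2$.

Finally, $\mathbb EW\le\rho^2\Lambda^2$ by (III.1). Sum over $j$. ∎

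For $\theta\in[0,1]$, let $z^\theta=(1-\theta)z^0+\theta\sigma$ and $Z_\theta=\|\Sigma^{-1/2}z^\theta\|$. The triangle inequality gives

$$Z_\theta\le\|A\sigma\|+\lambda^{-1/2}\big(\|z^0-\Sigma\sigma\|+\theta\sqrt s\big),\qquad \mathbb E\|A\sigma\|^2=s. \tag{III.2}$$

The set $U=\{j:r_j>\beta\}$ contains $S$, and $|U|\le s\Lambda/\beta^2$ by (III.1). Outside $U$ we have $|z^\theta_j|\le\beta$. For $\tau\ge2$, Lemma II.1 with $T=U$ therefore gives

$$\delta(A,\sigma)\le|U|+\tau^2Z_0^2+4ne^{-(1-\beta)^2\tau^2/2}. \tag{III.3}$$

Alternatively, take $T=S$. For $j\in U\setminus S$,

$$1-|z_j^\theta|\ge\max\{\theta,1-r_j\}\ge\sqrt{\theta(1-r_j)},\qquad \nu_j^2\le1-r_j^2\le2(1-r_j).$$

Hence $t_j^2\ge\tau^2\theta/2$. If $\tau\ge2$ and $\tau^2\theta\ge2$, we obtain

$$\delta(A,\sigma)\le s+\tau^2Z_\theta^2+4ne^{-(1-\beta)^2\tau^2/2}+4|U|e^{-\tau^2\theta/4}. \tag{III.4}$$

The columns close to the support thus cost either about $\Lambda$ or about $\lambda^{-1/2}$ per nonzero entry. The exponent $2/3$ comes from $\min\{\Lambda,\lambda^{-1/2}\}\le(\Lambda/\lambda)^{1/3}$.

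### B. The upper bound

*Proof of the upper bound in Theorem A.* Always $\delta(A,\sigma)\le n$, so we may assume $s_\kappa<n$. Put $L_\kappa=\log(en/s_\kappa)$ and $p=\rho\Lambda^2$. Then

$$s\sqrt p/\lambda\le s\kappa^2\sqrt\rho\le s_\kappa. \tag{III.5}$$

If $p\ge1$, apply Lemma II.1 with $T=S$, $z=\sigma$ and $\tau^2=2L_\kappa$. Since $\sigma^T\Sigma^{-1}\sigma\le s/\lambda\le s_\kappa$, this gives $\delta(A,\sigma)\lesssim s_\kappa L_\kappa$.

Now let $p<1$. Take $\beta=1/2$ and $\theta=\sqrt{\max\{\lambda,p\}}$. By Lemma III.1, (III.2) and (III.5),

$$\mathbb EZ_0^2+\mathbb EZ_\theta^2\lesssim s\theta^2/\lambda\le s_\kappa.$$

If $\Lambda\sqrt\lambda\le1$, then $\Lambda\le\kappa^{2/3}$. In this case (III.3) with $\tau^2=8L_\kappa$ proves the claim.

It remains to treat $x:=\Lambda\sqrt\lambda>1$. Apply (III.4) with $\tau^2=8L_\kappa+4M/\theta$, where $M\ge1$. This yields

$$\bar\delta(A)\lesssim s_\kappa L_\kappa+Ms\theta/\lambda+\min\{n,s\Lambda\}e^{-M}.$$

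If $p\ge\lambda$, take $M=L_\kappa$ and use (III.5). If $p<\lambda$, take $M=1+\log x$. The last two terms are then

$$\lesssim s\lambda^{-1/2}(1+\log x)\lesssim s\lambda^{-1/2}x^{1/3}\le s\kappa^{2/3}.\qquad∎$$

*Proof of Corollary I.1.* Put $\varepsilon=\kappa/L^{3/2}$, so that $\varepsilon\to0$. Fix $\beta$ and take $\tau^2=2L/(1-\beta)^2$. Note that $\rho\Lambda^2/\lambda\le\rho\kappa^4\to0$.

If $\Lambda\le\varepsilon L$, take $\theta=0$ and use (III.3), where $|U|=o(sL)$.

Otherwise put $x=\Lambda/(\varepsilon L)>1$ and use (III.4) with $\theta=4(1+\log x)/\tau^2$. Then

$$|U|e^{-\tau^2\theta/4}\le\varepsilon sL/\beta^2,\qquad \theta^2/\lambda\le4\varepsilon(1+\log x)^2/x\to0.$$

In particular, $\theta\le1$ eventually.

In both cases, Lemma III.1 and (III.2) give

$$\delta(A,\sigma)\le\tau^2(\|A\sigma\|+X)^2+o(sL),\qquad \mathbb EX^2=o(s).$$

Moreover, $\mathbb E(\|A\sigma\|^2-s)^2\le2s\rho\Lambda=o(s^2)$ by (III.1). Letting $\beta\to0$, we conclude that $\mathbb E(\delta(A,\sigma)-2sL)_+=o(sL)$. Proposition V.1 below gives $\bar\delta(A)\ge2sL-o(sL)$. These two estimates prove the claim. ∎

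## IV. Extremal matrices

The examples in this section and the next have the form

$$A=\begin{pmatrix}B\\ \mu I\end{pmatrix},\qquad \kappa(A)^2\le1+\|B\|^2/\mu^2, \tag{IV.1}$$

where $B$ is block diagonal with columns of equal length. The following two propositions together prove the lower bound in Theorem A.

### A. Stars

**Proposition IV.1.** *Some $A\in\mathcal A(n,\kappa)$ has $\bar\delta(A)\gtrsim\min\{n,s\kappa^{2/3}\}$.*

*Proof.* Let $d=\lfloor\min\{(\kappa^2/4)^{1/3},n/3\}\rfloor$. If $d=0$, the identity matrix suffices by (II.3).

Otherwise, take orthonormal vectors $f_0,\dots,f_d$. A *star* is a block of $3d$ unit columns. It consists of $d$ copies of $f_0$, called centers, and the vectors

$$\sqrt{1-1/d}\,f_0\pm d^{-1/2}f_l,\qquad 1\le l\le d,$$

indexed by $(l,\pm)$. Let $B$ consist of $\lfloor n/(3d)\rfloor$ stars and an identity block, and take $\mu=1/d$. Then $\kappa(A)^2\le1+3d^3\le\kappa^2$.

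Suppose that a center $i$ of some star belongs to $S$. Put $\omega_l=\sigma_i\operatorname{sign}\langle g,f_l\rangle$ and

$$u=\sigma_i\Big(-e_i+\frac1d\sum_{l=1}^de_{(l,\omega_l)}\Big)\in C_\sigma.$$

The components of $Au$ along $f_0$, along the other $f_l$, and in the lower part of (IV.1) have squared lengths at most $d^{-2}$, $d^{-2}$ and $2d^{-2}$. Also, $\mathbb E\langle g,Au\rangle=\sqrt{2/(\pi d)}$. By (II.2), the subcone supported on this star has an image of statistical dimension at least $d/(2\pi)$.

Different stars are orthogonal, so their contributions add. There are at least $n/(6d)$ stars. Each has a center in $S$ with probability at least $1-e^{-sd/n}$. Hence $\bar\delta(A)\gtrsim\min\{n,sd\}$. ∎

### B. Grids

**Proposition IV.2.** *If $s\ge2$, some $A\in\mathcal A(n,\kappa)$ has $\bar\delta(A)\gtrsim s_\kappa\log(en/s_\kappa)$.*

*Proof.* Let $\Delta=\lfloor\sqrt{n/(8s)}\rfloor$. If $\Delta=0$ or $\kappa^2<3\Delta$, then $s_\kappa\lesssim s$, and the identity matrix suffices.

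Otherwise, take orthonormal vectors $f_1,\dots,f_\Delta,f'_1,\dots,f'_\Delta$. A *grid* is a block with the following four columns for each $(p,q)\in[\Delta]^2$:

$$f_p,\qquad f'_q,\qquad (f_p+f'_q)/\sqrt2,\qquad (f_p-f'_q)/\sqrt2.$$

Its rows are orthogonal with squared length $2\Delta$. Let $B$ consist of $s$ grids and an identity block, which has at least $n/2$ columns. Take $\mu^2=3\Delta/\kappa^2\le1$. Then $\kappa(A)\le\kappa$ by (IV.1).

Call a grid *active* if $S$ contains exactly one of its columns of the first type and exactly one of the second. Since $n/(32s)\le\Delta^2\le n/(8s)$, this has probability at least

$$\Delta^4\,\frac{s(s-1)}{n(n-1)}\Big(1-\frac{2s\Delta^2}{n}\Big)\gtrsim1.$$

The number $X$ of active grids is at most $s$. Therefore $X\gtrsim s$ with probability bounded below by a positive absolute constant.

In an active grid, let $i,i'\in S$ index the two columns $f_p,f'_q$. Then $\sigma_if_p+\sigma_{i'}f'_q$ equals $\pm\sqrt2$ times a column $j$ of the third or fourth type. The vector $w=-\sigma_ie_i-\sigma_{i'}e_{i'}\pm\sqrt2e_j$ satisfies

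$$Bw=0,\qquad \|Aw\|^2=4\mu^2,\qquad h_\sigma(w)\le\sqrt2-2<-\tfrac12.$$

Let $u$ be $2/X$ times the sum of these vectors. Then $h_\sigma(u)\le-1$ and $\|Au\|^2=16\mu^2/X$.

Apply Lemma II.2 with $k=\lfloor\min\{s/\mu^2,n/2\}\rfloor\asymp s_\kappa$. On the event $X\gtrsim s$, it gives $\delta(A,\sigma)\gtrsim k\log(en/k)$. ∎

**Remark IV.3.** Let $s\ge2$, $\kappa^2\ge4$ and $s\kappa^2\le n/2$. Use the grid construction with $\Delta=1$, and choose a signal that activates $\lfloor s/2\rfloor$ grids. The same proof gives

$$\delta(A,\sigma)\gtrsim s\kappa^2\log\big(en/(s\kappa^2)\big).$$

So the factor $\kappa^2$ is needed for worst-case signals.

The same lower bound holds for $\bar\delta(A)$ if $A$ is diagonal with $\lceil n/2\rceil$ entries equal to $1$ and the others equal to $1/\kappa$. In Lemma II.2, take $u$ to be the restriction of $-\sigma$ to the short columns, normalized in $\ell_1$.

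## V. Savings from correlation

Theorem B follows from the two propositions of this section.

### A. A bound for all matrices

**Proposition V.1.** *Every injective $A$ with $\kappa(A)\le\kappa$ satisfies*

$$\bar\delta(A)\ge2s\log\frac{n}{s\kappa^2}-O(s\log(2L)).$$

*Proof.* Let $T$ index the $\lceil n/L\rceil\le2n/L$ longest columns, and put $p=L\kappa^2s/|T|$. If $L<4$ or $p\ge1/2$, the claim is trivial.

Otherwise define $t>0$ by $\mathbb P\{N>t\}=p$. We have $s/n\le p\le L^2\kappa^2s/n$, and

$$\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le p\le e^{-t^2/2}.$$

It follows that

$$2\log\frac n{s\kappa^2}-O(\log(2L))\le t^2\le2L. \tag{V.1}$$

Let $\hat a_j=a_j/\|a_j\|$. The Gram matrix $R$ of $\{\hat a_j:j\in T\}$ satisfies $R\preceq\kappa^2I$. By the Schur product theorem, so does every entrywise power $R^{\circ l}$ with $l\ge1$.

Let $J=\{j\in T:\langle g,\hat a_j\rangle>t\}$, and let $c_l$ be the coefficients of $\mathbf 1_{(t,\infty)}$ in the orthonormal Hermite basis. Then

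$$\operatorname{Var}|J|=\sum_{l\ge1}c_l^2\sum_{i,j\in T}R_{ij}^l\le\kappa^2|T|p,\qquad \mathbb E|J|=|T|p=L\kappa^2s.$$

By Chebyshev's inequality, the event $\mathcal E=\{|J|\ge L\kappa^2s/2\}$ has probability at least $1-4/L$. On $\mathcal E$, the average $\bar a=|J|^{-1}\sum_{j\in J}\hat a_j$ satisfies

$$\langle g,\bar a\rangle\ge t,\qquad \|\bar a\|^2\le\kappa^2/|J|\le2/(Ls).$$

Put $k=|S\setminus T|$ and

$$v=k\bar a-\sum_{i\in S\setminus T}\sigma_i\hat a_i.$$

This vector lies in $AC_\sigma$. Indeed, its preimage $u$ satisfies

$$h_\sigma(u)\le\frac{k}{|J|}\sum_{j\in J}\|a_j\|^{-1}-\sum_{i\in S\setminus T}\|a_i\|^{-1}\le0$$

by the choice of $T$.

Averaged over the signs, $2t\langle g,v\rangle-t^2\|v\|^2$ is at least $t^2k(1-2/L)$. Use $tv\mathbf 1_{\mathcal E}$ in (II.2). Since $\mathbb Ek\ge s(1-2/L)$, we get

$$\bar\delta(A)\ge st^2(1-2/L)^2(1-4/L)\ge st^2-16s.$$

Now apply (V.1). ∎

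### B. A matching construction

We spread the support over a direct sum of low-dimensional curved configurations. This device appears in [3], where it is attributed to Bárány. Here the small identity block in (IV.1) both controls the condition number and handles blocks that meet the support more than once.

**Proposition V.2.** *Some $A\in\mathcal A(n,\kappa)$ has $\bar\delta(A)\le2s\log_+(n/(s\kappa^2))+O(s\sqrt L)$.*

*Proof.* Put $d=1+\lceil\sqrt L\rceil$ and $\eta=e^{-\sqrt L}$. By a volume comparison, the unit ball of $\mathbb R^{d-1}$ contains at least $\eta^{-(d-1)}\ge e^L$ points at mutual distance at least $\eta$. Lifting them to a hemisphere gives unit vectors $w_j\in\mathbb R^d$ with

$$\langle w_i,w_j\rangle\le1-\eta^2/2\qquad(i\ne j).$$

For an integer $1\le b\le n/s$, to be chosen later, set

$$\ell=\log\frac n{sb},\quad \omega=\sqrt d+\sqrt{2\ell},\quad \mu=\frac{\eta^2}{\sqrt{8L}},\quad \tau=1+\omega(1+\sqrt{2\ell}).$$

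Partition $[n]$ into $\lceil n/b\rceil\le2se^\ell$ blocks of size at most $b$. In each block, let the columns of $B$ be distinct vectors $(\omega,w_j)\in\mathbb R^{1+d}$. Define $A$ by (IV.1).

We construct $y(g)$ with $A^Ty\in\tau K_\sigma$. It has a component $(y',y'')\in\mathbb R\times\mathbb R^d$ for each block and a scalar $y_j$ for each column, and

$$(A^Ty)_j=\omega y'+\langle y'',w_j\rangle+\mu y_j.$$

By *cost* we mean the contribution to $\mathbb E\|g-y\|^2$. Gaussian concentration bounds both $\mathbb E(|N|-t)_+^2$ and, for $g''$ standard in $\mathbb R^d$, $\mathbb E(\|g''\|-\sqrt d-t)_+^2$ by $2e^{-t^2/2}$.

For $j\notin S$, let $y_j$ be $g_j$ truncated at $\pm\sqrt{2L}$. Then $\mu|y_j|\le\eta^2/2$, at a total cost of at most $s$. The other components are chosen block by block.

- **The block misses $S$.** Project the components of $g$ onto $|y'|\le\sqrt{2\ell}$ and $\|y''\|\le\omega$. Then $|(A^Ty)_j|\le\tau$ throughout the block. The cost is at most $4e^{-\ell}$ per block, and at most $8s$ in total.

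- **The block meets $S$ in one index $i$.** Take $(y',y'')=\sigma_i(1+\sqrt{2\ell},w_i)$ and $y_i=0$. Then
$$\sigma_i(A^Ty)_j=\tau-1+\langle w_i,w_j\rangle+\sigma_i\mu y_j.$$
This equals $\tau$ for $j=i$ and lies in $[-\tau,\tau]$ otherwise. The cost is $(1+\sqrt{2\ell})^2+d+3$.

- **The block meets $S$ in several indices.** Take $(y',y'')=0$ and $y_i=\sigma_i\tau/\mu$ for those indices. The cost per index is at most $d+2+\tau^2/\mu^2$.

The expected number of elements of $S$ in blocks of the last kind is at most $s^2b/n=se^{-\ell}$. By (II.1),

$$\bar\delta(A)\le s\big(2\ell+O(\sqrt L)+e^{-\ell}\tau^2/\mu^2\big).$$

Since $\ell\le L$ and $\|B\|^2\le b(1+\omega^2)$, there is an absolute constant $c_1$ such that

$$\tau^2/\mu^2\le e^{c_1\sqrt L},\qquad \kappa(A)^2\le be^{c_1\sqrt L}.$$

Let $x=e^{-c_1\sqrt L}\min\{\kappa^2,n/s\}$. If $x\ge1$, take $b=\lfloor x\rfloor$. Then $\kappa(A)\le\kappa$ and

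$$c_1\sqrt L\le\ell\le\log_+\frac n{s\kappa^2}+c_1\sqrt L+\log2,$$

which proves the claim. If $x<1$, then $L\le\log_+(n/(s\kappa^2))+c_1\sqrt L+1$, and the identity matrix suffices by (II.3). ∎

## VI. Bounded condition numbers

Fix $\rho\in(0,1)$ and put $\zeta=1-\rho$. Let $\varphi$ be the standard normal density, and write

$$Q(x)=\mathbb P\{N>x\},\qquad q(x)=\mathbb E(N-x)_+^2=(1+x^2)Q(x)-x\varphi(x).$$

Let $J(\tau)$ be the function minimized in (I.3), and put

$$\alpha=\rho+2\zeta Q(\tau),\qquad \beta=2\zeta\varphi(\tau)/\tau.$$

Direct calculation gives

$$J=(1+\tau^2)\alpha-\tau^2\beta,\qquad J'=2\tau(\alpha-\beta),\qquad (\alpha-\beta)'=\beta/\tau.$$

Thus the minimizer $\tau_\rho$ is unique. Writing $\psi=\psi(\rho)$, we have

$$\alpha=\beta=\psi,\qquad J''=2\psi\qquad\text{at }\tau=\tau_\rho. \tag{VI.1}$$

### A. Correlated pairs

Let $A$ consist of mutually orthogonal pairs of unit columns, each pair having inner product $\tanh t$. Add one further orthogonal column if $n$ is odd. Then $\kappa(A)=e^t$.

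In the plane of a pair, the constraints $|\langle y,a_j\rangle|\le\tau$ define a rhombus with inradius $\tau$. Its incircle divides each side into segments of lengths $\ell_\pm=\tau e^{\pm t}$. The condition $A^Ty\in\tau K_\sigma$ selects a vertex, a side, or the whole rhombus. As $n\to\infty$, these cases have probabilities $\rho^2$, $2\rho\zeta$ and $\zeta^2$.

The corresponding expected squared distances from $g$, averaged over the signs, are

$$2+\tau^2+\tfrac12(\ell_+^2+\ell_-^2),\qquad 1+\tau^2+q(\ell_+)+q(\ell_-),\qquad 4H(\ell_+)+4H(\ell_-).$$

Here $H(\ell)$ is the contribution of the sector between the ray through a point of tangency and the ray through an adjacent vertex at distance $\ell$ from it. Define, with $\tau$ as a parameter,

$$F(\ell)=\tfrac12\rho^2\ell^2+2\rho\zeta q(\ell)+4\zeta^2H(\ell).$$

At $t=0$ a pair contributes $2J(\tau)$. Hence (II.1) gives, for $0\le t\le\log\kappa$ and every $\tau>0$,

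$$\psi_\kappa(\rho)\le\Psi(t,\tau):=J(\tau)+\tfrac12\big[F(\tau e^t)+F(\tau e^{-t})-2F(\tau)\big]. \tag{VI.2}$$

The following lemma is proved in the Appendix.

**Lemma VI.1.** *The function $F$ is smooth in $(\ell,\tau)\in(0,\infty)^2$. Its derivatives in $\ell$ satisfy*

$$F'(\tau)=\tau(\alpha-\beta)^2,\qquad F''(\tau)=\alpha^2-\beta^2.$$

*If $\tau=\tau_\rho$, then $F'''(\ell)=4\zeta\psi\,\varphi(\ell)\,b(\ell)$, where*

$$b(\ell)=\frac{\ell^2(\tau^2-\ell^2)}{(\tau^2+\ell^2)^2}+\frac{2\tau^2(3\ell^2-\tau^2)}{(\tau^2+\ell^2)^3}.$$

### B. Improving the Donoho–Tanner curve

*Proof of Theorem C, part 1.* Here constants may depend on $\rho$. With $\mathcal D=\ell\,\partial_\ell$, Taylor's formula and Lemma VI.1 give, locally uniformly in $\tau$,

$$\Psi(t,\tau)=J(\tau)+\tau^2\alpha(\alpha-\beta)\,t^2+\tfrac1{24}(\mathcal D^4F)(\tau)\,t^4+O(t^6).$$

At $\tau=\tau_\rho$ we have $F'(\tau)=F''(\tau)=0$, $b(\tau)=1/(2\tau^2)$ and $b'(\tau)=-1/(2\tau)$. Since $4\zeta\varphi(\tau)=2\tau\psi$, it follows that

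$$F'''(\tau)=\psi^2/\tau,\qquad F''''(\tau)=-2\psi^2.$$

Therefore

$$(\mathcal D^4F)(\tau)=\tau^4F''''(\tau)+6\tau^3F'''(\tau)=2\psi^2\tau^2(3-\tau^2).$$

Now take $\tau=\tau_\rho(1-\psi t^2/2)$. By (VI.1), up to $O(t^6)$, the first term of the expansion becomes $\psi+\frac14\tau_\rho^2\psi^3t^4$ and the second becomes $-\frac12\tau_\rho^2\psi^3t^4$. Altogether,

$$\Psi=\psi-\frac{\psi^2\tau_\rho^2}{12}\big(\tau_\rho^2-3(1-\psi)\big)\,t^4+O(t^6).$$

So $\psi_\kappa<\psi$ for every $\kappa>1$ whenever $\tau_\rho^2>3(1-\psi)$.

It remains to identify this range. Put $x=\tau_\rho^2$. By (VI.1) and the standard series for the normal integral,

$$\frac1\psi=1+\frac{\tau_\rho\big(\frac12-Q(\tau_\rho)\big)}{\varphi(\tau_\rho)}=\sum_{j\ge0}\frac{x^j}{(2j-1)!!}.$$

The condition reads $x/\psi>3(1/\psi-1)$. Substituting the series turns it into

$$\sum_{j\ge2}\frac{(j-1)x^j}{(2j+1)!!}>1.$$

This is equivalent to $x>x_*$, and hence to $\psi<\psi_*$. ∎

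### C. The size of the improvement

*Proof of Theorem C, part 2.* Put $\tau=\tau_\rho$, and let constants depend on $\kappa$. As $\rho\to0$, (VI.1) gives

$$\tau\to\infty,\qquad \psi\sim2\varphi(\tau)/\tau,\qquad \rho\sim2\varphi(\tau)/\tau^3.$$

In particular, $\tau^{-3}e^{-\tau^2/(2\kappa^2)}=\rho^{\kappa^{-2}+o(1)}$.

*Pairs achieve the stated saving.* Take $t=\log\kappa$ in (VI.2). By Lemma VI.1,

$$F(\ell)-F(\tau)=2\zeta\psi\int_\tau^\ell(\ell-x)^2\varphi(x)b(x)\,dx.$$

For $\tau\ge1$ the function $b$ is uniformly bounded. At $\ell=\kappa\tau$, the expression is therefore $O(\psi\tau\varphi(\tau))$.

At $\ell=\tau/\kappa$, substitute $x=\ell+y/\ell$. For fixed $y$, $b(x)$ tends to $(\kappa^2-1)/(\kappa^2+1)^2$. Dominated convergence gives

$$F(\ell)-F(\tau)\sim-4\psi\,\frac{\kappa^2-1}{(\kappa^2+1)^2}\,\frac{\varphi(\ell)}{\ell^3}.$$

This term dominates, so $\psi-\psi_\kappa\gtrsim\psi\tau^{-3}\varphi(\tau/\kappa)$.

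*No matrix saves more, up to a constant factor.* Let $A\in\mathcal A(n,\kappa)$ have unit columns. Put $\xi=A^Tg$ and $\eta(x)=\operatorname{sign}(x)(|x|-\tau)_+$, and define

$$u_j=\xi_j-\tau\sigma_j\quad(j\in S),\qquad u_j=\eta(\xi_j)\quad(j\notin S).$$

Until (VI.3), $\rho$ is fixed, $n\to\infty$, and error terms may depend on $\rho$. By (VI.1),

$$\mathbb E\langle\xi,u\rangle=n\psi+O(1),\qquad \mathbb E\|u\|^2=n\psi+O(1),\qquad \mathbb E[h_\sigma(u)\mid\sigma]=O(1).$$

The function $h_\sigma(u)$ is $\kappa\sqrt n$-Lipschitz in $g$, so $\mathbb Eh_\sigma(u)^2=O(n)$. The corrected vector $u'=u-h_\sigma(u)_+\,\sigma/s$ lies in $C_\sigma$ and satisfies $\mathbb E\|u'-u\|^2=O(1)$. By (II.2),

$$\bar\delta(A)\ge n\psi-\sum_{i\ne j}\Sigma_{ij}\,\mathbb E[u_iu_j]-O(\sqrt n). \tag{VI.3}$$

Let $r=\Sigma_{ij}$. Eigenvalue interlacing gives $|r|\le r_0:=(\kappa^2-1)/(\kappa^2+1)$.

Let $c(r)=\mathbb E[\eta(N)\eta(N')]$ for standard normals of correlation $r$. Since $\eta$ is odd, its Hermite expansion shows that $c$ is an odd power series with nonnegative coefficients. Hence $rc(r)\le r^2c(r_0)/r_0$.

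Given $S$, the expectation of $u_iu_j$ equals $r$, $2Q(\tau)r$ or $c(r)$, according as two, one or none of $i,j$ lie in $S$. By (III.1), the sum in (VI.3) is at most

$$n\kappa^2\big(\rho^2+4\rho Q(\tau)+c(r_0)/r_0\big).$$

By log-concavity, the bivariate normal density of correlation $r_0$ at $(\tau+x,\tau+y)$ is at most

$$\frac{\varphi(\tau)\varphi(\tau/\kappa)}{\sqrt{1-r_0^2}}\;e^{-\tau(x+y)/(1+r_0)}.$$

Consequently,

$$c(r_0)\le2\,\mathbb E[(N-\tau)_+(N'-\tau)_+]\lesssim\tau^{-4}\varphi(\tau)\varphi(\tau/\kappa).$$

The terms $\rho^2+4\rho Q(\tau)=O(\psi^2)$ are of smaller order. Letting $n\to\infty$ in (VI.3) gives $\psi-\psi_\kappa\lesssim\psi\tau^{-3}\varphi(\tau/\kappa)$. ∎

## Appendix: The rhombus integral – proof of Lemma VI.1

Place the point of tangency at $(\tau,0)$ and the vertex at $v=(\tau,\ell)$, and put $R^2=\tau^2+\ell^2$. The part of the sector outside the rhombus has two pieces.

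The strip $\{x>\tau,\ 0<y<\ell\}$ contributes $q(\tau)(\frac12-Q(\ell))$.

On the wedge $W=\{\ell<y<\ell x/\tau\}$, the nearest point of the rhombus is $v$. The Gaussian measure of $W$ is

$$P(\ell)=\int_\tau^\infty\varphi(x)\big[Q(\ell)-Q(\ell x/\tau)\big]\,dx,$$

so that

$$P(\tau)=\tfrac12Q(\tau)^2,\qquad P'(\ell)=\varphi(\ell)\Big(\frac{\tau\varphi(\tau)}{R^2}-Q(\tau)\Big).$$

The vector field $g-v$ is tangent to both sides of $W$, and the constant field $v$ is tangent to the slanted side. The divergence theorem therefore gives

$$\mathbb E[\langle g-v,g\rangle\mathbf 1_W]=2P(\ell),\qquad \mathbb E[\langle v,g\rangle\mathbf 1_W]=\ell\varphi(\ell)Q(\tau).$$

Since $\|g-v\|^2=\langle g-v,g\rangle-\langle v,g\rangle+R^2$, we obtain

$$H(\ell)=q(\tau)\big(\tfrac12-Q(\ell)\big)+(2+R^2)P(\ell)-\ell\varphi(\ell)Q(\tau).$$

This proves smoothness. Differentiating and inserting the formula for $q(\tau)$ gives $H'=2(\ell P+P')$. Likewise, $q'(\ell)=2(\ell Q(\ell)+Q'(\ell))$. Hence

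$$F'=\ell Y+Y',\qquad Y(\ell)=\rho^2+4\rho\zeta Q(\ell)+8\zeta^2P(\ell),$$

where

$$Y(\tau)=\alpha^2,\qquad Y'(\ell)=4\zeta\varphi(\ell)\Big(\frac{\tau^2\beta}{R^2}-\alpha\Big).$$

Differentiating again,

$$F''(\ell)=Y(\ell)-8\zeta\tau^2\beta\,\frac{\ell\varphi(\ell)}{R^4}.$$

At $\ell=\tau$ we have $R^2=2\tau^2$ and $4\zeta\varphi(\tau)=2\tau\beta$. This gives the stated values of $F'(\tau)$ and $F''(\tau)$.

Finally, if $\alpha=\beta=\psi$, one more differentiation yields

$$F'''(\ell)=4\zeta\psi\varphi(\ell)\Big[-\frac{\ell^2}{R^2}-2\tau^2\Big(\frac{1-\ell^2}{R^4}-\frac{4\ell^2}{R^6}\Big)\Big].$$

The bracket equals $b(\ell)$. ∎
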